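# Approximate strong KKT points and a polytope of multipliers for structured multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the approximate strong Karush–Kuhn–Tucker (ASKKT) condition of Feng and Li for problems in which each function depends on a prescribed subset, or subspace, of the variables. For $C^\infty$ problems with inequality constraints and almost every affine perturbation respecting this structure, the ASKKT points are exactly the limits of strong KKT points, and they can be recognized by linear programming. For unconstrained problems with $p$ objectives, the limiting multipliers form the base polytope of a polymatroid. If each objective is $C^2$ and strongly convex in its own variables, the efficient set is a Lipschitz image of this polytope. If, moreover, all edges have lattice length at least $2p-3$, then for almost every perturbation this map is a bi-Lipschitz homeomorphism under which faces correspond to subproblems. Permutohedra and associahedra thus take the place of the classical simplex. Without convexity, the same edge condition makes the ASKKT set of almost every perturbed unconstrained $C^\infty$ problem locally equivalent to the polytope.

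**Keywords** Multiobjective optimization · Approximate strong KKT conditions · Efficient set · Polymatroid · Sparsity

**Mathematics Subject Classification** 90C29 · 90C46 · 52B40

## 1 Introduction

The usual KKT condition for a multiobjective problem does not separate efficient points from weakly efficient ones. The strong KKT (SKKT) condition gives every objective a positive multiplier, but it misses some efficient points (Maeda 1994). Feng and Li (2018) introduced a sequential condition between the two. Their ASKKT condition holds at every local efficient point and can fail at weakly efficient points. Variants were studied by Golestani (2022) and Maurya and Mishra (2022).

The multipliers in the ASKKT condition are bounded below and may diverge at different speeds. It is therefore unclear what they converge to, how the condition can be checked at a given point, and what set it defines. These questions matter most when each objective involves only some of the variables, because efficiency and weak efficiency then differ even for generic data.

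The classical description of efficient sets does not cover this situation. It goes back to Smale (1973) and de Melo (1976) and is modelled on the simplex of weights; see also Lovison and Pecci (2014) and Gebken et al. (2019). The closest results to ours are due to Hamada et al. (2020) and Hamada and Ichiki (2021). For $p$ objectives that are strongly convex in all $n$ variables, they parametrize the efficient set by the simplex. Under the bound $n\ge 2p-3$, they show that the parametrization is a diffeomorphism for generic linear perturbations. If the objectives omit variables, however, three convex quadratics can have a square as their efficient set (Example 3.1).

In this paper we determine what replaces the simplex, for an arbitrary pattern of dependence.

- For almost every structured perturbation of a $C^\infty$ problem with inequality constraints, the ASKKT condition is equivalent to a finite *layered* system. The ASKKT set is then the closure of the SKKT set (Theorem 3.2).
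- Without constraints, the layered system is a single equation whose multiplier ranges over a polytope $B$ determined by the pattern (Theorem 4.1).
- If the edges of $B$ have lattice length at least $2p-3$, then for almost every perturbation of an unconstrained $C^\infty$ problem the multiplier is unique and the ASKKT set is locally bi-Lipschitz equivalent to $B$ (Theorem 5.1). The bound for uniqueness is sharp.
- For unconstrained $C^2$ objectives that are strongly convex in their own variables, the efficient set is a Lipschitz image of $B$. Under the edge condition it is generically a copy of $B$, face by face (Theorem 6.1). The Lipschitz parametrization extends to linear constraints, with another polytope (Corollary 6.1).

Several ingredients are known. For convex problems, optimality tests based on directions of constancy are due to Ben-Israel et al. (1977) and Abrams and Kerzner (1978), and Che et al. (2024) characterize efficiency by successive weighted sums. Our Theorem 3.1 adapts these ideas. Hu and Yu (2025) use sparsity to refine Pareto stationarity. Layered limits of weights occur in Vavasis and Ye (1996), and the passage from weights to $B$ is a moment map as in Gelfand et al. (1987). To our knowledge, the generic description of ASKKT points and the identification of efficient sets with base polytopes are new.

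Section 2 fixes notation. Section 3 treats the layered condition, and Sect. 4 constructs the polytope. Sections 5 and 6 deal with nonconvex and convex problems, respectively.

## 2 Preliminaries

We consider the problem
$$
\min_{\mathbb R^p_+}\ f(x):=(f_1(x),\dots,f_p(x))\quad\text{subject to } g_j(x)\le 0,\ j\in J, \tag{1}
$$
with continuously differentiable functions on $\mathbb R^n$. Put $I:=\{1,\dots,p\}$ and $J:=\{p+1,\dots,p+m\}$. We write $h_i$ for $f_i$ if $i\in I$ and for $g_i$ if $i\in J$. The feasible set is $X$, and $A(x)\subset J$ is the active set at $x$. A point $x^0\in X$ is *efficient* if no $x\in X$ satisfies $f(x)\le f(x^0)$ and $f(x)\ne f(x^0)$.

**Definition 2.1** A point $x^0\in X$ is an *SKKT point* if $\sum_{i\in I\cup A(x^0)}\lambda_i\nabla h_i(x^0)=0$ for some $\lambda\ge0$ with $\lambda_i>0$ for all $i\in I$. It is an *ASKKT point* if there are $x^k\to x^0$ and $\lambda^k\ge 0$, with $\lambda^k_i\ge1$ for all $i\in I$, such that
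$$
\sum_{i\in I\cup A(x^0)}\lambda_i^k\nabla h_i(x^k)\to0 .
$$

Every local efficient point is an ASKKT point (Feng and Li 2018, Theorem 3.1). Every limit of SKKT points is also an ASKKT point, as one sees by rescaling the multipliers.

**Definition 2.2** A *structure* for (1) is a family of subspaces $V_i\subset\mathbb R^n$, $i\in I\cup J$, such that $h_i(x)=h_i(P_ix)$ for all $x$, where $P_i$ is the orthogonal projector onto $V_i$.

Equivalently, $\nabla h_i(x)\in V_i$ for all $x$. One may take for $V_i$ the span of the coordinate directions occurring in $h_i$, and $V_i=\mathbb R^n$ is always allowed. We fix a structure and put
$$
V_S:=\sum_{i\in S}V_i,\qquad r(S):=\dim V_S,\qquad V_\emptyset:=\{0\}.
$$

A *structured perturbation* replaces each $h_i(x)$ by $h_i(x)+\langle a_i,x\rangle+c_i$, with $(a_i,c_i)\in V_i\times\mathbb R$. "Almost every" refers to Lebesgue measure on these parameters. The perturbed functions keep their names.

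We use the transversality theorem in the following form (Guillemin and Pollack 1974). If $G(z,a)$ is a $C^\infty$ map into a Euclidean space and its derivative in $a$ is everywhere surjective, then $0$ is a regular value of $G(\cdot,a)$ for almost every $a$.

## 3 A layered KKT condition

**Definition 3.1** A point $x^0\in X$ satisfies the *layered KKT condition* (LKKT) if there are disjoint nonempty sets $I_1,\dots,I_s\subset I\cup A(x^0)$ whose union contains $I$, and numbers $\lambda_i>0$, such that
$$
\sum_{i\in I_\ell}\lambda_i\nabla h_i(x^0)\in V_{S_{\ell-1}},\qquad \ell=1,\dots,s. \tag{2}
$$
Here $S_\ell:=I_1\cup\dots\cup I_\ell$ and $S_0:=\emptyset$.

If all $V_i=\mathbb R^n$, this is the Fritz John condition.

**Theorem 3.1** *Let $x^0\in X$.*

(a) *LKKT fails at $x^0$ if and only if there are $S\subset I\cup A(x^0)$ with $I\not\subset S$ and a vector $d\perp V_S$ such that $\langle\nabla h_i(x^0),d\rangle<0$ for all $i\in (I\cup A(x^0))\setminus S$. This can be decided by at most $p+m$ linear programs.*

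(b) *ASKKT at $x^0$ implies LKKT at $x^0$.*

(c) *Suppose that each $h_i$ either is strictly convex on $V_i$, or is affine with $V_i$ spanned by its gradient. Then efficiency, ASKKT and LKKT are equivalent at $x^0$.*

*Proof* (a) Start with $S=\emptyset$. While $I\not\subset S$, look for a convex combination of the gradients indexed by $(I\cup A(x^0))\setminus S$ that lies in $V_S$. If there is one, take its support as the next layer and add it to $S$. If there is none, Gordan's theorem, applied to the projections onto $V_S^\perp$, gives $d$. The procedure therefore produces either (2) or a pair $(S,d)$.

The two cannot coexist. For the first layer not contained in $S$, the sum in (2) would lie in $V_S$ and have a negative inner product with $d$.

(b) Suppose that LKKT fails, take $(S,d)$ from (a), and let $x^k\to x^0$. There is $\eta>0$ such that, for large $k$, the number $\langle\nabla h_i(x^k),d\rangle$ is zero for $i\in S$ and at most $-\eta$ for the other indices in $I\cup A(x^0)$. One of those indices is an objective, whose multiplier is at least $1$. The sum in Definition 2.1 thus has inner product at most $-\eta$ with $d$, so it does not tend to zero.

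(c) It remains to show that LKKT implies efficiency. Let $x\in X$ satisfy $f(x)\le f(x^0)$, and put $d:=x-x^0$. Convexity gives $\langle\nabla h_i(x^0),d\rangle\le0$ for $i\in I\cup A(x^0)$, with equality only if $P_id=0$. If $d\perp V_{S_{\ell-1}}$, then (2) forces equality for all $i\in I_\ell$, so $d\perp V_{S_\ell}$. By induction $d\perp V_I$, and hence $f(x)=f(x^0)$. □

No necessary condition for efficiency that uses only the structure and the first-order data at $x^0$ can be stronger than LKKT. Indeed, by (c), an LKKT point is efficient for the functions
$$
h_i(x^0)+\langle\nabla h_i(x^0),x-x^0\rangle+\|P_i(x-x^0)\|^2 .
$$

*Example 3.1* (An efficient square) Let $m=0$ and
$$
f_1=x_1^2,\qquad f_2=(x_1-1)^2+x_2^2,\qquad f_3=(x_2-1)^2 .
$$
The SKKT set is $(0,1)^2$. The LKKT set for the coordinate structure is $[0,1]^2$, so this is also the ASKKT set and the efficient set. The weak KKT set contains in addition the lines $x_1=0$ and $x_2=1$.

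The converse of (b) can fail. For $f=(x,x^3)$ on $\mathbb R$, the origin satisfies LKKT but not ASKKT. We now show that such failures are exceptional.

**Theorem 3.2** *Let the data of (1) be $C^\infty$. For almost every structured perturbation, the following are equivalent at every feasible point $x^0$:*

(i) *$x^0$ is an ASKKT point;*

(ii) *$x^0$ is an LKKT point;*

(iii) *there is a smooth arc $x(t)$ with $x(0)=x^0$ such that $x(t)$ is an SKKT point for all small $t>0$.*

*Proof* Only (ii) ⇒ (iii) needs a proof. Fix $A\subset J$ and layers $I_1,\dots,I_s$ with $I\subset S_s\subset I\cup A$. Let $Q_\ell$ be the orthogonal projector onto $V_{S_\ell}\cap V_{S_{\ell-1}}^\perp$. For positive $\lambda\in\mathbb R^{S_s}$ define
$$
G(x,\lambda,t):=\Big(\sum_{\ell=1}^sQ_\ell\sum_{k\ge\ell}t^{k-\ell}\sum_{i\in I_k}\lambda_i\nabla h_i(x),\ \ (h_j(x))_{j\in A}\Big)\in V_{S_s}\times\mathbb R^A .
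$$
At $t=0$, the first component vanishes exactly when (2) holds at $x$.

The projector $Q_\ell$ maps $V_{I_\ell}$ onto its whole range. Hence the derivative of $G(\cdot,\cdot,0)$ with respect to the perturbation is surjective. There are finitely many choices of $A$ and of the layers, so for almost every perturbation $0$ is a regular value of all the maps $G(\cdot,\cdot,0)$.

Let $(x^0,\lambda)$ satisfy (2), and take $A=A(x^0)$. The implicit function theorem gives a smooth solution $(x(t),\lambda(t))$ of $G=0$ starting at $(x^0,\lambda)$. For small $t>0$, the point $x(t)$ is feasible with active set $A$, and $\lambda(t)>0$. The vector
$$
w:=\sum_{k=1}^s t^k\sum_{i\in I_k}\lambda_i(t)\nabla h_i(x(t))
$$
lies in $V_{S_s}$. Since $Q_\ell$ annihilates the terms with $k<\ell$, the equation $G=0$ gives $Q_\ell w=0$ for every $\ell$. Thus $w=0$, and $x(t)$ is an SKKT point. □

## 4 A polytope of multipliers

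From now on $p\ge2$ and, except in Corollary 6.1, $m=0$. We assume $V_I=\mathbb R^n$, since directions orthogonal to $V_I$ do not affect the objectives. Put $\mathbb V:=V_1\times\dots\times V_p$, so that $\nabla f(x):=(\nabla f_i(x))_{i\in I}\in\mathbb V$. We call a family $(v_i)_{i\in S}$ *layered* if (2) holds, with $v_i$ in place of the gradients, for some ordered partition of $S$ and some positive $\lambda$.

Write $u(S):=\sum_{i\in S}u_i$. The *base polytope* of the structure is
$$
B:=\{u\in\mathbb R^p\mid u(I)=n,\ u(S)\le r(S)\text{ for all }S\subset I\}.
$$
Every face of $B$ is an intersection of faces $F_S:=\{u\in B\mid u(S)=r(S)\}$. The vertices are obtained by ordering $I$ and taking the successive increments of $r$ (Edmonds 1970).

For $\lambda>0$ put $M_\lambda:=\sum_i\lambda_iP_i$, and define $K_\lambda:\mathbb V\to\mathbb R^n$ and $u^\lambda\in\mathbb R^p$ by
$$
K_\lambda v:=M_\lambda^{-1}\sum_i\lambda_iv_i,\qquad u_i^\lambda:=\lambda_i\operatorname{tr}(M_\lambda^{-1}P_i). \tag{3}
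$$
Note that $u^\lambda$ is a linear function of $K_\lambda$. With $Dz:=(P_iz)_{i\in I}$ we have $K_\lambda D=\mathrm{Id}$.

Choose an orthonormal basis of each $V_i$ and give its vectors the label $i$. Let $\beta$ range over the bases of $\mathbb R^n$ formed from these labelled vectors, and let $b^\beta_i$ count the vectors of $\beta$ with label $i$. Each $b^\beta$ lies in $B$ and each vertex of $B$ has this form, so $B=\operatorname{conv}\{b^\beta\}$. By the Cauchy–Binet formula,
$$
q^\lambda_\beta:=\frac{\det(\beta)^2\prod_i\lambda_i^{b_i^\beta}}{\det M_\lambda}
$$
is a probability distribution. Let $K^\beta v$ be the vector $z$ with $\langle e,z\rangle=\langle e,v_i\rangle$ for every $e\in\beta$, where $i$ is the label of $e$. Then
$$
u^\lambda=\sum_\beta q^\lambda_\beta\, b^\beta,\qquad K_\lambda=\sum_\beta q^\lambda_\beta\, K^\beta. \tag{4}
$$
The first formula follows by differentiating $\log\det M_\lambda$. The second is Jacobi's formula for the minimizer of $\sum_i\lambda_i\|P_iz-v_i\|^2$, a consequence of Cramer's rule and Cauchy–Binet (see Ben-Tal and Teboulle 1990).

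**Lemma 4.1** *The points $u^\lambda$, $\lambda>0$, fill the relative interior $\operatorname{ri}B$, and*
$$
\|q^\lambda-q^{\lambda'}\|_1\le(p-1)\|u^\lambda-u^{\lambda'}\|_1 .
$$

*Proof* Write $\lambda_i=e^{\theta_i}$. The distributions $q^\lambda$ form a finite exponential family with mean $u^\lambda$. They depend only on the projection of $\theta$ onto the linear space parallel to $B$, and on that space $\theta\mapsto u^\lambda$ is a diffeomorphism onto $\operatorname{ri}B$ (Fulton 1993, Sect. 4.2). It thus suffices to prove $\|\dot q\|_1\le(p-1)\|\dot u\|_1$ for derivatives in any direction $\dot\theta$, and to integrate along a segment of $\operatorname{ri}B$.

Let $b$ be the random vector $b^\beta$ and $\Lambda$ its covariance matrix. Then
$$
\dot q_\beta=q_\beta\langle\dot\theta,b^\beta-u\rangle,\qquad \dot u=\Lambda\dot\theta .
$$
The rows of $\Lambda$ sum to zero. Differentiating (3) gives the familiar negative correlation
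$$
\Lambda_{ij}=-\lambda_i\lambda_j\operatorname{tr}(M_\lambda^{-1}P_jM_\lambda^{-1}P_i)\le0,\qquad i\ne j .
$$
Consequently $\mathbf 1_S^{\top}\Lambda\mathbf 1_T=-\sum_{i\in S,\,j\notin T}\Lambda_{ij}\ge0$ whenever $S\subset T$.

Write $\dot\theta=t_0\mathbf 1+\sum_{k=1}^{p-1}t_k\mathbf 1_{T_k}$, with nested sets $T_k$ and $t_1,\dots,t_{p-1}\ge0$. Since the entries of $\dot u$ sum to zero,
$$
t_k\operatorname{Var}b(T_k)\le\dot u(T_k)\le\tfrac12\|\dot u\|_1 .
$$
If $Z$ is an integer-valued random variable and $Z'$ is an independent copy, then
$$
\mathbb E|Z-\mathbb EZ|\le\mathbb E|Z-Z'|\le\mathbb E(Z-Z')^2=2\operatorname{Var}Z .
$$
Therefore $\|\dot q\|_1\le2\sum_{k\ge1}t_k\operatorname{Var}b(T_k)\le(p-1)\|\dot u\|_1$. □

By Lemma 4.1 and (4), there are Lipschitz maps $q(u)$ and $K(u)$ on $B$ with $q(u^\lambda)=q^\lambda$ and $K(u^\lambda)=K_\lambda$. Formulas (4) and the identity $K(u)D=\mathrm{Id}$ extend to $B$, and $u$ remains a linear function of $K(u)$. In particular,
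$$
u\in F_S\iff b^\beta(S)=r(S)\ \text{ whenever } q_\beta(u)>0. \tag{5}
$$

**Definition 4.1** A point $u\in B$ is a *multiplier* of $v\in\mathbb V$ if $K(u)v=0$. A multiplier of $x\in\mathbb R^n$ is a multiplier of $\nabla f(x)$.

We need coordinates near the boundary of $B$. Fix an ordering of $I$, written as $1,\dots,p$. Put $W_i':=V_i\cap V_{\{1,\dots,i-1\}}$ and choose a complement $W_i$ of $W_i'$ in $V_i$. Then $\mathbb R^n=W_1\oplus\dots\oplus W_p$. Let $\pi_i$ be the projections of this direct sum. For $v_j\in V_j$, the vector $\pi_iv_j$ vanishes if $i>j$, is the $W_j$-component of $v_j$ if $i=j$, and depends only on its $W_j'$-component if $i<j$.

Let $\Gamma$ be the directed graph on $I$ whose arcs are the pairs $(i,j)$ with $i<j$ and $\pi_i(V_j)\ne\{0\}$. For $y\in\mathbb R^\Gamma$ define
$$
R(y)v:=\sum_{i}\pi_iv_i+\sum_{(i,j)\in\Gamma}y_{ij}\pi_iv_j .
$$
Put $y^\lambda_{ij}:=\lambda_j/\lambda_i$, and let $Y$ be the closure of $\{y^\lambda\mid\lambda>0\}$ in $\mathbb R^\Gamma$.

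**Lemma 4.2** *For each ordering, $u^\lambda\mapsto y^\lambda$ extends to a locally bi-Lipschitz homeomorphism $u\mapsto y(u)$ from a relatively open set $U\subset B$ onto $Y$, and $\ker K(u)=\ker R(y(u))$. The sets $U$ cover $B$.*

*Proof* Since $\pi_iR(y^\lambda)v=\lambda_i^{-1}\pi_i\sum_j\lambda_jv_j$, the maps $R(y^\lambda)$ and $K_\lambda$ have the same kernel. Put $Ez:=(\pi_iz)_{i\in I}$, so that $R(y)E=\mathrm{Id}$. It follows that $K_\lambda=(K_\lambda E)R(y^\lambda)$.

If $(u,y)$ is a limit of pairs $(u^\lambda,y^\lambda)$, then $K(u)=(K(u)E)R(y)$. Multiplying by $D$ gives $(K(u)E)(R(y)D)=\mathrm{Id}$. Hence
$$
R(y)=(K(u)E)^{-1}K(u),\qquad K(u)=(R(y)D)^{-1}R(y). \tag{6}
$$
Let $U$ be the set where $K(u)E$ is invertible. The affine map $y\mapsto R(y)$ is injective, so by (6) every $u\in U$ belongs to such a limit pair. So does every $y\in Y$, because $B$ is compact. Formulas (6) now give the homeomorphism and the equality of kernels.

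Finally, every $u\in B$ is a limit of points $u^{\lambda^k}$ with all $\lambda^k$ nonincreasing in one fixed ordering. For that ordering $y^{\lambda^k}$ is bounded, so $u\in U$. □

**Theorem 4.1** *Let $v\in\mathbb V$ and $\emptyset\ne S\subset I$.*

(a) *$v$ has a multiplier in $\operatorname{ri}B$ if and only if $\sum_i\lambda_iv_i=0$ for some $\lambda>0$.*

(b) *$v$ has a multiplier in $B$ if and only if $v$ is layered.*

(c) *$v$ has a multiplier in $F_S$ if and only if both $v$ and $(v_i)_{i\in S}$ are layered.*

*Proof* Part (a) follows from Lemma 4.1.

(b) Take an ordered partition $I_1,\dots,I_s$ of $I$, a compatible ordering of $I$, and $\lambda>0$. For $(i,j)\in\Gamma$, put $y_{ij}:=\lambda_j/\lambda_i$ if $i$ and $j$ lie in the same layer, and $y_{ij}:=0$ otherwise. This point belongs to $Y$, as the limit for $t\downarrow0$ of the points given by the weights $t^\ell\lambda_i$, $i\in I_\ell$. For $i\in I_\ell$,
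$$
\pi_iR(y)v=\lambda_i^{-1}\pi_i\sum_{j\in I_\ell}\lambda_jv_j .
$$
Since $V_{S_\ell}=\bigoplus_{i\in S_\ell}W_i$, the equation $R(y)v=0$ is equivalent to (2).

Conversely, every $u\in B$ corresponds to such a point $y$. Take ordered weights $\lambda^k$ with $u^{\lambda^k}\to u$ and with convergent ratios $\lambda^k_j/\lambda^k_i$ for $i<j$. Put two indices in the same layer when this limit is positive. Lemma 4.2 now gives (b).

(c) Suppose that both families are layered. List the layers of $S$, followed by the layers of $I$ with the elements of $S$ deleted, and omit empty sets. This is a layering of $v$ in which $S$ is one of the sets $S_\ell$. Let $u$ be the multiplier constructed from it in (b). As $t\downarrow0$, the distribution $q$ concentrates on the bases that minimize
$$
\sum_\ell\ell\, b^\beta(I_\ell)=sn-\sum_{\ell<s}b^\beta(S_\ell).
$$
These are the bases with $b^\beta(S_\ell)=r(S_\ell)$ for all $\ell$. By (5), $u\in F_S$.

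Conversely, let $u\in F_S$ be a multiplier of $v$, and let $Q$ be the orthogonal projector onto $V_S$. By (5), every basis with $q_\beta(u)>0$ contains a basis of $V_S$ with labels in $S$. Hence $QK(u)w$ depends only on $(w_i)_{i\in S}$.

Take $u^{\lambda^k}\to u$, and let $z^k\in V_S$ solve $\sum_{i\in S}\lambda_i^k(v_i-P_iz^k)=0$. This is construction (3) for the subfamily $S$ in the space $V_S$. Along a subsequence, $z^k\to z=K^S(u')(v_i)_{i\in S}$, where $K^S$ and $u'$ refer to that subfamily.

Put $w_i:=v_i-P_iz$ for $i\in S$ and $w_i:=0$ otherwise. Passing to the limit gives $K(u)w=0$. Since $w$ and $v-Dz$ agree on $S$,
$$
0=QK(u)(v-Dz)=-z .
$$
By (b) for the subfamily, $(v_i)_{i\in S}$ is layered. By (b) for the whole family, so is $v$. □

## 5 The ASKKT set under generic perturbations

Let $\tau$ be the least positive value of
$$
r(S\cup\{i\})+r(S\cup\{j\})-r(S\cup\{i,j\})-r(S),\qquad S\subset I,\quad i,j\in I\setminus S,\quad i\ne j, \tag{7}
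$$
with $\tau:=\infty$ if there is none. Exchanging two consecutive indices $i,j$ in an ordering moves the corresponding vertex of $B$ by (7) times $\pm(e_i-e_j)$. Thus $\tau$ is the least lattice length of an edge of $B$. If all $V_i=\mathbb R^n$, then $B$ is a simplex and $\tau=n$.

We first record two facts about the coordinates of Lemma 4.2. The group $\mathbb R^p$ acts on $Y$ by $(\theta\cdot y)_{ij}:=e^{\theta_j-\theta_i}y_{ij}$. On its support, every $y\in Y$ has the form $y_{ij}=e^{\theta_j-\theta_i}$, because the vectors $(\theta_j-\theta_i)$ form a closed subspace. Hence the points of $Y$ with a given support $\Gamma_0$ form a single orbit. Its dimension is $p$ minus the number of components of the undirected graph $(I,\Gamma_0)$. If this graph is connected, all ratios of approximating weights have positive finite limits, and so $\Gamma_0=\Gamma$.

Call an arc $(i,j)$ a *cover* if $\Gamma$ has no longer directed path from $i$ to $j$. The ends of every arc are joined by a directed path of covers. Hence, on $Y$, every coordinate is a product of cover coordinates.

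**Lemma 5.1** *If $(i,j)$ is a cover, then $\dim\pi_i(V_j)\ge\tau$.*

*Proof* If a set $T$ contains all predecessors in $\Gamma$ of its elements, then $V_T=\bigoplus_{k\in T}W_k$. Let $S$ consist of the indices $k\notin\{i,j\}$ from which a directed path leads to $j$. Since $(i,j)$ is a cover, the sets $S$, $S\cup\{i\}$ and $S\cup\{i,j\}$ all have this property. Moreover,
$$
r(S\cup\{j\})=r(S)+\dim W_j+\dim\pi_i(V_j).
$$
So (7) equals $\dim\pi_i(V_j)$, which is positive. □

**Lemma 5.2** *Let $\tau\ge2p-3$. There is a semialgebraic set $\Sigma\subset\mathbb V$ of codimension greater than $n$ such that every layered $v\notin\Sigma$ has exactly one multiplier. This multiplier is a locally Lipschitz function on the set of such $v$.*

*Proof* *Step 1: the exceptional set.* Fix an ordering. For $y\in Y$ and $\delta\in\mathbb R^\Gamma$, consider the equations
$$
R(y)v=0,\qquad \sum_{k:\,(i,k)\in\Gamma}\delta_{ik}\pi_iv_k=0, \tag{8}
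$$
where $(i,j)$ is a cover with $\delta_{ij}\neq0$. The second equation involves only the $W'$-components of $v$ and has rank at least $\tau$, by Lemma 5.1. The first determines the $W$-components from the $W'$-components. Hence (8) defines a subspace of codimension at least $n+\tau$.

Put into $\Sigma$ all these subspaces for which the support graph of $y$ is disconnected. Such points $y$ depend on at most $p-2$ parameters. After the normalization $\delta_{ij}=1$, the second equation also depends on at most $p-2$ parameters.

If $\Gamma$ is connected, add to $\Sigma$ the subspaces
$$
\sum_k\lambda_kv_k=0,\qquad\sum_k\theta_k\lambda_kv_k=0, \tag{9}
$$
with $\lambda>0$ and $\theta$ nonconstant. For $\delta_{ik}:=y^\lambda_{ik}(\theta_k-\theta_i)$ and every $i$ we have
$$
\pi_i\sum_k(\theta_k-\theta_i)\lambda_kv_k=\lambda_i\sum_{k:\,(i,k)\in\Gamma}\delta_{ik}\pi_iv_k . \tag{10}
$$
The covers form a connected graph, so $\delta$ is nonzero on some cover. Thus (9) implies a system (8) and has codimension at least $n+\tau$. The subspace (9) depends only on the plane in $\mathbb R^p$ spanned by $\lambda$ and $(\theta_k\lambda_k)_k$, that is, on $2p-4$ parameters.

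Take the union over all orderings. The resulting set $\Sigma$ is semialgebraic, and its codimension is at least $n+\tau-(2p-4)>n$.

*Step 2: a local estimate.* Let $v\notin\Sigma$ have a multiplier $u$. We claim that there is $C$ such that
$$
\|u'-u''\|\le C\|v'-v''\| \tag{11}
$$
whenever $(v',u')$ and $(v'',u'')$ are near $(v,u)$ and $K(u')v'=K(u'')v''=0$.

Suppose not, and pass to coordinates with $y=y(u)$. There are sequences $y',y''\to y$ in $Y$ and $v',v''\to v$, with $y'\ne y''$, such that
$$
R(y')v'=R(y'')v''=0,\qquad\|v'-v''\|=o(\|y'-y''\|).
$$
We may assume $(y'-y'')/\|y'-y''\|\to\delta$. Since every coordinate is a product of cover coordinates, $\delta$ is nonzero on some cover. Divide the identity
$$
(R(y')-R(y''))v'=R(y'')(v''-v')
$$
by $\|y'-y''\|$ and take limits. This gives (8) for every $i$.

If the support graph of $y$ is disconnected, then $v\in\Sigma$. Otherwise $y=y^\lambda$ for some $\lambda$, and $y',y''$ eventually lie in the orbit of $y$. Taking logarithms shows that $\delta_{ik}=y_{ik}(\theta_k-\theta_i)$ for a nonconstant $\theta$. Then (10) gives (9), and again $v\in\Sigma$. This contradiction proves (11).

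*Step 3: uniqueness.* By (11), $u$ is isolated among the multipliers of $v$. Suppose that $\bar u\ne u$ is another one, and take $u^{\lambda^k}\to u$ and $u^{\bar\lambda^k}\to\bar u$. The vectors
$$
v^k:=v-DK_{\lambda^k}v,\qquad\bar v^k:=v-DK_{\bar\lambda^k}v
$$
tend to $v$ and satisfy $\sum_i\lambda_i^kv_i^k=\sum_i\bar\lambda_i^k\bar v_i^k=0$. For $t\in[0,1]$ put
$$
\lambda^{k,t}:=(1-t)\lambda^k+t\bar\lambda^k,\qquad
v_i^{k,t}:=\frac{(1-t)\lambda_i^kv_i^k+t\bar\lambda_i^k\bar v_i^k}{\lambda_i^{k,t}} .
$$
Then $K_{\lambda^{k,t}}v^{k,t}=0$, and $v^{k,t}\to v$ uniformly in $t$.

Given $0<\rho<\|u-\bar u\|$, choose for large $k$ a value $t_k$ with $\|u^{\lambda^{k,t_k}}-u\|=\rho$. Any cluster point of $u^{\lambda^{k,t_k}}$ is a multiplier of $v$ at distance $\rho$ from $u$. This contradicts the isolation of $u$.

By compactness of $B$, all multipliers of vectors near $v$ lie near $u$. Hence (11) gives the local Lipschitz property. □

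If $f$ is $C^2$, the set $\{w-\nabla f(x)\mid w\in\Sigma,\ x\in\mathbb R^n\}$ is a finite union of $C^1$ images of manifolds of dimension less than $\dim\mathbb V$. It is therefore null. So, when $\tau\ge2p-3$, almost every structured perturbation satisfies
$$
\nabla f(x)\notin\Sigma\quad\text{for all }x\in\mathbb R^n. \tag{12}
$$

**Theorem 5.1** *Let $m=0$, let $f$ be $C^\infty$, and let $\tau\ge2p-3$. For almost every structured perturbation, the ASKKT set $\mathcal A$ has the following properties.*

(a) *$\mathcal A$ is closed. Every $x\in\mathcal A$ has a unique multiplier $\mu(x)\in B$, and $\mu$ is locally Lipschitz.*

(b) *For $x\in\mathcal A$, we have $\mu(x)\in\operatorname{ri}B$ if and only if $x$ is an SKKT point. For $\emptyset\ne S\subset I$, we have $\mu(x)\in F_S$ if and only if $x$ is an ASKKT point of $(f_i)_{i\in S}$.*

(c) *For each $x^0\in\mathcal A$, there is a bi-Lipschitz homeomorphism $\varphi$ from a neighborhood of $x^0$ in $\mathcal A$ onto a neighborhood of $\mu(x^0)$ in $B$, such that $\varphi(x)$ and $\mu(x)$ lie in the same faces.*

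*Proof* Apply Theorem 3.2 to the problem and to all its subproblems. By Theorem 4.1, $\mathcal A$ is the projection of the closed set
$$
\mathcal Z:=\{(x,u)\in\mathbb R^n\times B\mid K(u)\nabla f(x)=0\},
$$
so it is closed. The rest of (a) and (b) follows from Theorem 4.1, Lemma 5.2 and (12). In particular, the projection $\mathcal Z\to\mathcal A$ is a locally bi-Lipschitz homeomorphism.

For (c), note that every $R(y)$ is surjective and that there are finitely many orderings and orbits. By transversality, we may assume that $0$ is a regular value of $(x,y)\mapsto R(y)\nabla f(x)$ on $\mathbb R^n\times O$ for every orbit $O$.

Choose coordinates around $\mu(x^0)$ and put $y^0:=y(\mu(x^0))$. Choose a spanning forest of the support graph of $y^0$, with a root in each component. Let $L$ be the space of $\theta\in\mathbb R^p$ vanishing at the roots. Let $T$ be the set of $y\in Y$ that agree with $y^0$ on the forest.

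The map $(\theta,y)\mapsto\theta\cdot y$ is a bijection from $L\times T$ onto the open subset of $Y$ where the forest coordinates are positive. It and its inverse are restrictions of smooth maps, and $L\times\{y^0\}$ parametrizes the orbit of $y^0$.

Consequently, the smooth map $G(x,\theta,y):=R(\theta\cdot y)\nabla f(x)$ on $\mathbb R^n\times L\times\mathbb R^\Gamma$ has a surjective derivative in $(x,\theta)$ at $(x^0,0,y^0)$. Choose a linear map $\psi:\mathbb R^n\times L\to L$ such that
$$
(x,\theta,y)\mapsto\big(G(x,\theta,y),\ \psi(x-x^0,\theta),\ y\big)
$$
is a local diffeomorphism there. Its restriction to $\{G=0,\ y\in T\}$ identifies $\mathcal Z$ locally with $L\times T$, hence with $Y$, hence with $B$. This defines $\varphi$.

The $T$-coordinate is unchanged, so $\varphi(x)$ and $\mu(x)$ lie in one orbit. Up to normalization, the action multiplies $q_\beta$ by $e^{\langle\theta,b^\beta\rangle}$. It therefore preserves the support of $q$ and, by (5), every face. □

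*Remark 5.1* The cone-continuity regularity (CCR) of Feng and Li (2018) requires that the cone generated by the gradients be outer semicontinuous at $x^0$. If $n\ge p$, it holds at no point of the set $\mathcal A$ in Theorem 5.1.

Indeed, under CCR an ASKKT point $x^0$ is an SKKT point, by their Theorem 4.2. The cone at $x^0$ is then the span $V$ of the gradients. For $x$ near $x^0$, a small change of the weights gives a positive combination $w$ of the $\nabla f_i(x)$ with $w\perp V$. Applied to $w/\|w\|$, CCR forces $w=0$ for all $x$ close enough to $x^0$. Thus $\mathcal A$ would have interior points, contrary to (c).

*Example 5.1* (Uniqueness fails for $\tau=2p-4$) Let $p\ge3$, write $x=(x',x'')\in\mathbb R^{p-2}\times\mathbb R^{p-2}$, and let every $V_i$ be the whole space. Choose $s_2,\dots,s_p$ spanning $\mathbb R^{p-2}$ with sum zero, and put
$$
f_1=\tfrac12\|x\|^2+\tfrac12\langle x',x''\rangle,\qquad f_i=\tfrac12\|x\|^2+\langle s_i,x'\rangle\quad(i\ge2).
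$$
These functions are strongly convex. The map
$$
(x,\lambda,\bar\lambda)\mapsto\Big(\sum_i\lambda_i\nabla f_i(x),\ \sum_i\bar\lambda_i\nabla f_i(x)\Big)
$$
vanishes at $x=0$, $\lambda=(1,\dots,1)$, $\bar\lambda=(2,1,\dots,1)$.

Its derivative there is surjective. Variations of the weights control both first blocks, and the second blocks are the independent expressions $\frac12x'+px''$ and $x'+(p+1)x''$. Hence every small perturbation has a point with two nonproportional positive weight vectors. Since $u^\lambda=n\lambda/\lambda(I)$ here, that point has two multipliers.

## 6 Efficient sets of convex problems

In this section we assume:

(H) each $f_i$ is $C^2$, and $\nabla^2f_i(x)\succeq\alpha P_i$ for some $\alpha>0$ and all $x$.

For $\lambda>0$, let $x^\lambda$ be the unique minimizer of $\sum_i\lambda_if_i$. Let $\mathcal E$ be the efficient set, and let $\mathcal E_S$ be the efficient set of $(f_i)_{i\in S}$.

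**Theorem 6.1** *Let $m=0$ and assume (H).*

(a) *For every $u\in B$, the equation $K(u)\nabla f(x)=0$ has a unique solution $\xi(u)$. The map $\xi$ is Lipschitz, and $\xi(u^\lambda)=x^\lambda$.*

(b) *$\xi(B)=\mathcal E$, and this is the ASKKT set. The SKKT set is $\xi(\operatorname{ri}B)$. For $\emptyset\ne S\subset I$, we have $\xi(F_S)=\mathcal E\cap\mathcal E_S$.*

(c) *If $\tau\ge2p-3$, then for almost every structured perturbation $\xi:B\to\mathcal E$ is a bi-Lipschitz homeomorphism.*

*Proof* In the two estimates below we number the objectives so that $\lambda_1\ge\dots\ge\lambda_p$. We use that $\max_{i\le k}\|P_iz\|$ is a norm on $V_{\{1,\dots,k\}}$. The constants can be chosen independently of the ordering.

*The points $x^\lambda$ are bounded.* After adding constants, assume $f_i\ge0$. Let $z_k$ be the orthogonal projection of $x^\lambda$ onto $V_{\{1,\dots,k-1\}}$. Since $f_i(z_k)=f_i(x^\lambda)$ for $i<k$, minimality gives
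$$
f_k(x^\lambda)\le\sum_{i\ge k}f_i(z_k).
$$
By (H), a bound on $z_k$ gives a bound on $P_kx^\lambda$, and hence on $z_{k+1}$. As $z_1=0$ and $z_{p+1}=x^\lambda$, the claim follows.

*A uniform inverse estimate.* For every ball there is $C$ such that
$$
\|x-x'\|\le C\,\|K(u)(\nabla f(x)-\nabla f(x'))\| \tag{13}
$$
for all $x,x'$ in the ball and all $u\in B$. This is a nonlinear form of the weight-independent least-squares bounds of Stewart (1989) and Forsgren and Sporre (2001).

By continuity it suffices to take $u=u^\lambda$. Put $d:=x-x'$ and write $\nabla f_i(x)-\nabla f_i(x')=H_id$ with averaged Hessians $H_i$. Then $\alpha P_i\preceq H_i\preceq\gamma P_i$, where $\gamma$ depends on the ball. The vector $w:=K_\lambda(H_id)_{i\in I}$ satisfies $\sum_i\lambda_i(H_id-P_iw)=0$.

Let $d_k$ be the orthogonal projection of $d$ onto $V_{\{1,\dots,k-1\}}$. Taking the inner product with $e:=d-d_k$ removes the terms with $i<k$ and gives
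$$
\alpha\sum_{i\ge k}\lambda_i\|P_ie\|^2\le(\|w\|+\gamma\|d_k\|)\sum_{i\ge k}\lambda_i\|P_ie\| .
$$
By the Cauchy–Schwarz inequality and $\sum_{i\ge k}\lambda_i\le p\lambda_k$,
$$
\|P_kd\|\le\|d_k\|+\|P_ke\|\le\|d_k\|+\frac{\sqrt p}{\alpha}\big(\|w\|+\gamma\|d_k\|\big).
$$
Starting from $d_1=0$, induction gives $\|d\|\le C\|w\|$, which is (13).

(a) Since $K_\lambda\nabla f(x^\lambda)=0$, the two estimates and the Lipschitz property of $K$ yield
$$
\|x^\lambda-x^{\lambda'}\|\le C\|(K_\lambda-K_{\lambda'})\nabla f(x^{\lambda'})\|\le C'\|u^\lambda-u^{\lambda'}\| .
$$
Thus $u^\lambda\mapsto x^\lambda$ is well defined and extends to a Lipschitz map $\xi$ on $B$. The point $\xi(u)$ solves the equation by continuity, and it is the only solution by (13).

(b) By Theorem 3.1(c), efficiency, ASKKT and LKKT coincide for the problem and for each subproblem. Now apply (a) and Theorem 4.1.

(c) By (12) and Lemma 5.2, $\xi$ has a locally Lipschitz inverse. This inverse is Lipschitz because $\mathcal E$ is compact. □

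In the situation of (c), the sets $\mathcal E\cap\mathcal E_S$ and their intersections reproduce the face lattice of $B$. The vertices correspond to the lexicographic minimizers. The combinatorial type of $B$ is thus visible in the efficient set itself.

*Example 6.1* (Permutohedra and associahedra) Split the variables into blocks indexed by a family $\mathcal H$ of nonempty subsets of $I$. Let block $H$ have $n_H$ variables and occur exactly in the objectives $i\in H$. Then
$$
B=\sum_{H\in\mathcal H}n_H\operatorname{conv}\{e_i\mid i\in H\},\qquad u_i^\lambda=\sum_{H\ni i}n_H\frac{\lambda_i}{\lambda(H)} .
$$
The maps $K(u)$ record the limits of the conditional weights $\lambda_i/\lambda(H)$, as in the conditional systems of McLennan (1989).

Expression (7) is the sum of $n_H$ over the sets $H$ that contain $i,j$ and miss $S$. So $\tau\ge2p-3$ as soon as every shared block has at least $2p-3$ variables. If $\mathcal H$ consists of all pairs, $B$ is combinatorially a permutohedron. If $\mathcal H$ consists of all intervals of $\{1,\dots,p\}$, it is an associahedron (Postnikov 2009). In the first case, the generic efficient set under (H) has $p!$ vertices and $2^p-2$ facets.

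**Corollary 6.1** *Assume (H), and let the constraints in (1) be affine with $X\ne\emptyset$. Let $x^\lambda$ now minimize $\sum_i\lambda_if_i$ over $X$. There are a base polytope $\tilde B\subset\mathbb R^p$ and a map $\lambda\mapsto\tilde u^\lambda$ onto $\operatorname{ri}\tilde B$, depending only on $X$ and $V_1,\dots,V_p$, such that $\tilde u^\lambda\mapsto x^\lambda$ extends to a Lipschitz map from $\tilde B$ onto the efficient set. In particular, $O(\varepsilon^{-(p-1)})$ positively weighted sums give an $\varepsilon$-net of the efficient set.*

*Proof* For each nonempty face $\Phi$ of $X$, restrict $f$ to the affine hull of $\Phi$, with direction space $L_\Phi$. The restricted problem satisfies (H) for the structure formed by the orthogonal projections of the $V_i$ onto $L_\Phi$. By Theorem 6.1, its weighted minimizer $x^{\lambda,\Phi}$ is a Lipschitz function of the corresponding point $u^{\lambda,\Phi}$.

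Let $\tilde B$ and $\tilde u^\lambda$ belong to the direct sum of these structures. Its map $K_\lambda$ is block diagonal. By Lemma 4.1 and (4), each $u^{\lambda,\Phi}$, and hence each $x^{\lambda,\Phi}$, is a Lipschitz function of $\tilde u^\lambda$.

The point $x^\lambda$ is continuous in $\lambda$ and always equals one of the $x^{\lambda,\Phi}$. The fibers of $\lambda\mapsto\tilde u^\lambda$ are affine in $\log\lambda$, so $x^\lambda$ is constant on them. It is therefore a continuous selection of finitely many Lipschitz maps on the convex set $\operatorname{ri}\tilde B$. Such a selection is Lipschitz (Scholtes 2012, Sect. 4.1). Its extension maps $\tilde B$ onto the closure of $\{x^\lambda\mid\lambda>0\}$.

Each $x^\lambda$ is an SKKT point, because the constraints are affine. Every point of the closure is thus an ASKKT point. It is efficient by Theorem 3.1(c), applied with $V_j:=\operatorname{span}\nabla g_j$ for $j\in J$.

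Conversely, let $x^0$ be efficient. The set $f(X)+\mathbb R_+^p$ is closed and convex, so each of its minimal points is a limit of minimizers of strictly positive linear forms (Hartley 1978). Hence $f(x)=f(x^0)$ for some $x$ in the closure. If $x\ne x^0$, their midpoint would dominate $x^0$, by (H). So $x=x^0$.

The last assertion follows from $\dim\tilde B\le p-1$. □

*Example 6.2* (Regular grids of weights) On $\mathbb R^{p-1}$, let $f_i=x_i^2+(x_{i-1}-1)^2$, omitting the terms in $x_0$ and $x_p$. Then $x^\lambda_j=\lambda_{j+1}/(\lambda_j+\lambda_{j+1})$ and $\mathcal E=[0,1]^{p-1}$.

If $\|x^\lambda\|\le\varepsilon\le\frac12$, then $\lambda_p\le(2\varepsilon)^{p-1}\lambda_1$. A regular grid of positive weights in the simplex therefore needs mesh at most $(2\varepsilon)^{p-1}$ to give an $\varepsilon$-net. Such a grid has $\Omega(\varepsilon^{-(p-1)^2})$ points. A grid in $B$ needs only $O(\varepsilon^{-(p-1)})$, which is the optimal order.

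## 7 Concluding remarks

For generic smooth problems with a given structure, the ASKKT condition reduces to a finite system and describes the closure of the SKKT set (Theorem 3.2). Without constraints, its diverging weights have their limits in a base polytope (Theorem 4.1). When the edges are long enough, this polytope is generically the local model of the ASKKT set and, under (H), the global model of the efficient set (Theorems 5.1 and 6.1).

Two questions remain open. First, our results on the shape of these sets do not cover nonlinear constraints. Second, the bound $2p-3$ is sharp as a condition on edge lengths alone, but we have not determined exactly which structures with shorter edges have generically unique multipliers.

## References

Abrams RA, Kerzner L (1978) A simplified test for optimality. J Optim Theory Appl 25:161–170

Ben-Israel A, Ben-Tal A, Charnes A (1977) Necessary and sufficient conditions for a Pareto optimum in convex programming. Econometrica 45:811–820

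Ben-Tal A, Teboulle M (1990) A geometric property of the least squares solution of linear equations. Linear Algebra Appl 139:165–170

Che YK, Kim J, Kojima F, Ryan CT (2024) "Near" weighted utilitarian characterizations of Pareto optima. Econometrica 92:141–165

de Melo W (1976) On the structure of the Pareto set of generic mappings. Bol Soc Brasil Mat 7:121–126

Edmonds J (1970) Submodular functions, matroids, and certain polyhedra. In: Combinatorial structures and their applications. Gordon and Breach, New York, pp 69–87

Feng M, Li S (2018) An approximate strong KKT condition for multiobjective optimization. TOP 26:489–509

Forsgren A, Sporre G (2001) On weighted linear least-squares problems related to interior methods for convex quadratic programming. SIAM J Matrix Anal Appl 23:42–56

Fulton W (1993) Introduction to toric varieties. Princeton University Press, Princeton

Gebken B, Peitz S, Dellnitz M (2019) On the hierarchical structure of Pareto critical sets. J Global Optim 73:891–913

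Gelfand IM, Goresky RM, MacPherson RD, Serganova VV (1987) Combinatorial geometries, convex polyhedra, and Schubert cells. Adv Math 63:301–316

Golestani M (2022) Approximate solutions to nonsmooth multiobjective programming problems. Minimax Theory Appl 7:119–130

Guillemin V, Pollack A (1974) Differential topology. Prentice-Hall, Englewood Cliffs

Hamada N, Hayano K, Ichiki S, Kabata Y, Teramoto H (2020) Topology of Pareto sets of strongly convex problems. SIAM J Optim 30:2659–2686

Hamada N, Ichiki S (2021) Simpliciality of strongly convex problems. J Math Soc Japan 73:965–982

Hartley R (1978) On cone-efficiency, cone-convexity and cone-compactness. SIAM J Appl Math 34:211–222

Hu Z, Yu Y (2025) Leveraging variable sparsity to refine Pareto stationarity in multi-objective optimization. In: International Conference on Learning Representations

Lovison A, Pecci F (2014) Hierarchical stratification of Pareto sets. arXiv:1407.1755

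Maeda T (1994) Constraint qualifications in multiobjective optimization problems: differentiable case. J Optim Theory Appl 80:483–500

Maurya JK, Mishra SK (2022) Strong complementary approximate Karush–Kuhn–Tucker conditions for multiobjective optimization problems. Yugosl J Oper Res 32:219–234

McLennan A (1989) The space of conditional systems is a ball. Int J Game Theory 18:125–139

Postnikov A (2009) Permutohedra, associahedra, and beyond. Int Math Res Not 2009:1026–1106

Scholtes S (2012) Introduction to piecewise differentiable equations. Springer, New York

Smale S (1973) Global analysis and economics I: Pareto optimum and a generalization of Morse theory. In: Dynamical systems. Academic Press, New York, pp 531–544

Stewart GW (1989) On scaled projections and pseudoinverses. Linear Algebra Appl 112:189–193

Vavasis SA, Ye Y (1996) A primal-dual interior point method whose running time depends only on the constraint matrix. Math Program 74:79–120
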